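\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\nop}{\mathsf{nop}}

\begin{document}

\title{Ackermannian lower bounds for counting relevant proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the normal proofs of an implicational formula in which every hypothesis is used, i.e.\ the normal $\lambda I$-terms of a simple type. The largest finite count for a formula of size $n$ is $\Ack(\Theta(n))$, where $\Ack$ is the Ackermann function. Deciding whether two formulae have the same count is {\sc Ackermann}-complete, even if both have rank at most 3 and both counts are finite. In contrast, deciding whether the count is finite is {\sc 2-ExpTime}-complete.
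\end{abstract}

\section{Introduction}

This paper establishes a limit to the counting method of David and Zaionc \cite{DZ}, who obtain the number of normal proofs of a formula as the least solution of a finite system of polynomial equations. They adapt the method to several logics and to several restrictions on proofs. In their section 3.6 they also point out a restriction that it does not handle: a reduction rule of the $\lambda\mu$-calculus which depends on whether a bound variable occurs, and so is not local. We study the simplest restriction of this kind, namely that every $\lambda$-bound variable must occur. The terms are then those of Church's $\lambda I$-calculus and the logic is relevant implication $R_\to$.

We show that, with this restriction, a formula of size $O(n)$ can have a finite number of proofs that is at least $\Ack(n)$. Hence no polynomial systems of primitive recursive size give the counts. The difficulty is not only the length of the answer, since deciding whether two finite counts are equal is {\sc Ackermann}-hard. We prove matching upper bounds, and we show that deciding whether a count is finite is much easier: it is {\sc 2-ExpTime}-complete.

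For implicational formulae without the restriction, the counting problem was solved by Ben-Yelles (see \cite[chapter 8]{Hin}). There a finite count is at most doubly exponential, and Hirokawa \cite{Hir} proved that finiteness is {\sc PSpace}-complete. Later work includes the counting of principal inhabitants \cite{BD} and a coinductive treatment of finiteness \cite{EMP}. For relevant logic the closest work is that of Schmitz \cite{Sch}, who proved that provability in $R_\to$ is {\sc 2-ExpTime}-complete by translations to and from branching vector addition systems. We take from him the coding of counters by hypotheses. Urquhart's Ackermannian lower bound for provability \cite{Urq} uses conjunction and, by Schmitz's theorem, does not hold for implication alone. The gap we find between finiteness and equality resembles the one for Petri nets between boundedness \cite{Rac} and equality of finite reachability sets \cite{MM}.

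\section{The logic}

\subsection{Formulae and terms}

\begin{defn}
Formulae are built from atoms by $\to$, which associates to the right. The size $|F|$ is the number of occurrences of atoms and arrows in $F$. As in \cite{DZ}, atoms have rank $0$ and $r(A\to B)=\max(r(A)+1,r(B))$.
\end{defn}

Proofs are coded by simply typed $\lambda$-terms, taken up to renaming of bound variables.

\begin{defn}
\begin{enumerate}
\item A term of type $A_1\to\dots\to A_k\to a$, where $a$ is an atom, is \emph{long normal} if it has the form $\lambda x_1\dots x_k.(y\ t_1\dots t_r)$, where $y$ is a variable and the $t_j$ are long normal.
\item A term is \emph{relevant} if, in each of its sub-terms $\lambda x.u$, the variable $x$ is free in $u$.
\item A \emph{relevant proof} of $F$ is a closed, long normal and relevant term of type $F$. The number of relevant proofs of $F$ is denoted by $\#(F)\in\N\cup\{\omega\}$.
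\end{enumerate}
\end{defn}

\noindent{\bf Remark}

Relevance is preserved by $\beta$-reduction and $\eta$-expansion, so $\#(F)\neq0$ iff $F$ is a theorem of $R_\to$. Normal terms that are not long are considered in section \ref{other}.

\subsection{The number of relevant proofs}

\begin{defn}
Let $f_0(x)=x+1$ and $f_{k+1}(x)=f_k^{x+1}(x)$, where the exponent denotes iteration. Let $\Ack(n)=f_n(n)$. The class {\sc Ackermann} consists of the problems decidable in time $\Ack(p(n))$ for some primitive recursive $p$. Hardness for this class refers to primitive recursive many-one reductions \cite{Sch2}.
\end{defn}

\begin{thm}\label{size}
Let $\mathrm{Max}(n)$ be the largest finite value of $\#(F)$ for $|F|\le n$. There is a constant $c$ such that, for all $n\ge c$,
$$\Ack(\lfloor n/c\rfloor)\ \le\ \mathrm{Max}(n)\ \le\ \Ack(n+c).$$
The lower bound holds already for formulae of rank at most $3$. For rank at most $2$, a finite count is at most $2^{2^{O(n\log n)}}$.
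\end{thm}

\begin{thm}\label{equal}
Deciding whether $\#(F)=\#(G)$ is {\sc Ackermann}-complete. It is {\sc Ackermann}-hard even for formulae of rank at most $3$ whose counts are promised to be finite. The same holds for deciding whether $\#(F)\le\#(G)$.
\end{thm}

\begin{thm}\label{easy}
\begin{enumerate}
\item Deciding whether $\#(F)$ is finite is {\sc 2-ExpTime}-complete.
\item Fix $m\ge2$. Given a formula $F$ whose count is promised to be finite, $\#(F)$ modulo $m$ can be computed in exponential time.
\end{enumerate}
\end{thm}

These theorems are proved in sections \ref{lower} and \ref{upper}. The first one has the following consequence for the polynomial systems $\vec x=P(\vec x)$ over $\N\cup\{\omega\}$ of \cite{DZ}. It applies however the system is obtained from the formula.

\begin{cor}
There is no primitive recursive function $b$ such that every finite $\#(F)$, with $F$ of rank at most $3$, is a component of the least solution of a polynomial system written with at most $b(|F|)$ symbols (integers being written in binary).
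\end{cor}
\begin{proof}
The algorithm of \cite[section 3.2]{DZ} finds the least solution by eliminating the variables one at a time, and it is primitive recursive. So the finite components of the least solution are bounded by a primitive recursive function of the size of the system. With $b$, this would give a primitive recursive bound on $\Ack(\lfloor n/c\rfloor)$.
\end{proof}

\section{Proof of the lower bounds}\label{lower}

\subsection{The idea of the proof}

Read a term from the inside out and, for an atom $X$, count its free variables of type $X$. A new variable increments this number and an abstraction decrements it. Relevance forbids an abstraction when the number is $0$. Thus terms can follow the runs of a machine with counters, and such a machine can have very long runs without having an infinite one. There are two difficulties.

First, the hypotheses that describe the machine must all be used, and this has to be arranged without losing control of the count. We do it at the price of a constant factor.

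Second, a term may reuse a variable instead of taking a new one, so increments can be lost. This is harmless for theorem \ref{size}, but theorem \ref{equal} needs exact runs. We add further losses, with alternating signs, in such a way that all the faulty terms cancel. The two signs give the two formulae to be compared.

\subsection{Counter systems}

\begin{defn}
\begin{enumerate}
\item A \emph{counter system} $V$ (a vector addition system with states) has $d$ counters, finitely many states, an initial state $s$, a final state, and a finite set of transitions $(p,op,p')$. The operation $op$ is $\inc_i$, $\dec_i$ or $\nop$. Its effect is, respectively, the unit vector $e_i$, its opposite, or $0$.
\item A \emph{path} is a sequence of consecutive transitions. It is a \emph{run from} $v\in\N^d$ if, adding the effects to $v$ one after the other, we stay in $\N^d$. A run is \emph{complete} if it goes from the initial state with vector $0$ to the final state with vector $0$.
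\item For a run $w$ from $0$, let $\pi(w)\ge1$ be the product, over the decrements in $w$, of the value of the decremented counter just before the decrement.
\item $V$ is \emph{terminating} if it has no infinite run, from any state and any vector.
\end{enumerate}
\end{defn}

By K\"onig's lemma, a terminating system has finitely many runs from a given state and vector. We use the following known results.

\begin{thm}\label{vass}
\begin{enumerate}
\item {\rm(\cite{CO,Ler})} Deciding whether a counter system has a complete run is {\sc Ackermann}-hard.
\item {\rm(\cite[section 5]{LS})} There is a primitive recursive function $\theta$ such that a system of size $k$ with a complete run has one of length at most $\Ack(\theta(k))$.
\end{enumerate}
\end{thm}

The next lemma is the classical weak computation of the Ackermann function (see \cite{MM}). We give the proof because we need termination from every state and vector.

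\begin{lem}\label{weak}
For $n\ge1$ there is a terminating system $B_n$ of size $O(n)$, with a counter $x$, that has a run from the initial state with vector $0$ to the final state with $x=\Ack(n)$ and all other counters $0$.
\end{lem}
\begin{proof}
We write systems as programs, in which a loop may be executed any number of times. The program $W_k$ has counters $x,z,y_1,\dots,y_k$. Let $W_0$ be $\inc\ x$, and let $W_{k+1}$ be
$$\begin{array}{ll}
&\mathsf{loop}\ \{\dec\ x;\ \inc\ y_{k+1};\ \inc\ z\};\quad \mathsf{loop}\ \{\dec\ z;\ \inc\ x\};\\
L:&W_k;\quad\mathsf{either}\ \{\dec\ y_{k+1};\ \mathsf{goto}\ L\}\ \mathsf{or\ exit}.
\end{array}$$
Each of the two loops decreases a counter that it does not increase, and $W_k$ does not touch $y_{k+1}$. By induction, every $W_k$ is terminating.

Again by induction, if $x=a$ and the other counters of $W_k$ are $0$, some run ends with $x=f_k(a)$ and these counters back at $0$. Indeed, in $W_{k+1}$ we can execute each loop $a$ times and then $W_k$ exactly $a+1$ times. Let $B_n$ consist of $n$ increments of $x$ followed by $W_n$.
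\end{proof}

\subsection{The polynomial of a path}

\begin{defn}
For a polynomial $P\in\Z[\xi_1,\dots,\xi_d]$, let $D_iP(\xi)=P(\xi+e_i)-P(\xi)$. The polynomial $P_w$ of a path $w$ is $1$ if $w$ is empty. Otherwise it is given, according to the last operation, by
$$P_{w\,\nop}=P_w,\qquad P_{w\,\inc_i}=\xi_iP_w,\qquad P_{w\,\dec_i}=D_iP_w.$$
\end{defn}

For $v\in\N^d$ let $\varphi_v(\xi)=\prod_i\xi_i(\xi_i-1)\cdots(\xi_i-v_i+1)$. Then $\varphi_0=1$, $\varphi_v(0)=0$ for $v\ne0$, and
\begin{equation}\label{phi}
\xi_i\varphi_v=\varphi_{v+e_i}+v_i\varphi_v,\qquad D_i\varphi_v=v_i\varphi_{v-e_i},
\end{equation}
where the last expression is $0$ if $v_i=0$.

\begin{lem}\label{poly}
If $w$ is not a run from $0$, then $P_w=0$. If $w$ is a run from $0$ to $0$, then $P_w(0)\ge\pi(w)$.
\end{lem}
\begin{proof}
Let $w$ be a run from $0$ to $v$. By induction and (\ref{phi}), $P_w$ is a combination, with coefficients in $\N$, of the $\varphi_u$ with $u\le v$, and the coefficient of $\varphi_v$ is $\pi(w)$. This gives the second claim. If $v_i=0$ it also gives $D_iP_w=0$, and the first claim follows.
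\end{proof}

\subsection{From counter systems to formulae}

\begin{prop}\label{code}
Let $V$ be a terminating system. For each state $q$ we can compute a formula $F_{V,q}$, of rank at most $3$ and of size linear in that of $V$, such that
$$\#(F_{V,q})=c_V\sum_w P_w(0)<\omega.$$
The sum is over the paths from $s$ to $q$, and $c_V$ is a positive integer that does not depend on $q$.
\end{prop}
\begin{proof}
We first modify $V$. Each transition $\tau=(p,op,p')$ is replaced by $(p,op,\bar\tau)$ and $(\bar\tau,\nop,p')$, where $\bar\tau$ is a new state. If $op=\dec_i$, we also add a new state $\tau^\circ$ and the transition $(\tau^\circ,\inc_i,p)$. The resulting system $\tilde V$ is terminating. No transition enters $\tau^\circ$, so the paths from $s$ to $q$ in $V$ and in $\tilde V$ are in bijection, and corresponding paths have the same polynomial.

\medskip\noindent\emph{The formula.}
The atoms are the states of $\tilde V$ and new atoms $X_1,\dots,X_d,O$. To a transition $\sigma=(p,op,p')$ of $\tilde V$ we associate a hypothesis $H_\sigma$. To a transition $\tau=(p,op,p')$ of $V$ we associate two \emph{tests} $T_\tau$ and $T'_\tau$.
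$$\begin{array}{c|c|c|c}
op&H_\sigma&T_\tau&T'_\tau\\\hline
\nop&p\to p'&p\to\bar\tau&\bar\tau\to p'\\
\inc_i&X_i\to p\to p'&X_i\to p\to\bar\tau&\bar\tau\to p'\\
\dec_i&(X_i\to p)\to p'&\tau^\circ\to\bar\tau&\bar\tau\to p'
\end{array}$$
Let $H_1,\dots,H_k$ list the hypotheses and $T_1,\dots,T_l$ all the tests. Put
$$F_{V,q}=H_1\to\dots\to H_k\to s\to(T_1\to\dots\to T_l\to q\to O)\to O.$$
The hypotheses have rank at most $2$ and the tests have rank $1$, so $F_{V,q}$ has rank at most $3$. Its closed long normal terms have the form
\begin{equation}\label{shape}
\lambda h_1\dots h_k\,e\,g.(g\ u_1\dots u_l\ t),
\end{equation}
where $u_j$ has type $T_j$ and $t$ has type $q$.

\medskip\noindent\emph{Chains.}
Consider the context of these variables, extended by variables whose types are states or atoms $X_i$. A long normal term of type $X_i$ is a variable. A long normal term whose type is a state is either a variable or has one of the forms
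$$(h_\sigma\ t'),\qquad(h_\sigma\ x\ t'),\qquad(h_\sigma\ \lambda x.t'),$$
according to whether the operation of $\sigma$ is $\nop$, $\inc_i$ or $\dec_i$. Here $x$ has type $X_i$ and the type of $t'$ is the source of $\sigma$. We call such a term a \emph{chain}. It contains exactly one occurrence of a variable whose type is a state, its \emph{leaf}, and it does not contain $g$. Read from the leaf outwards, it follows a path of $\tilde V$.

Fix a path $w$, a leaf and, for each $i$, a set of $\xi_i$ variables of type $X_i$. The number of relevant chains that follow $w$ from this leaf, and whose free variables of types $X_i$ are among the given ones, is $P_w(\xi)$. This is proved by induction on $w$. For $\inc_i$ there are $\xi_i$ choices of $x$. For $\dec_i$ we count the chains $t'$ that may use $x$ and subtract those that do not use it.

By lemma \ref{poly}, relevant chains only follow runs from $0$. Since $\tilde V$ is terminating, there are finitely many of them in a given context.

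\medskip\noindent\emph{The count.}
In (\ref{shape}), the term $t$ is a chain with leaf $e$ and without free variables of types $X_i$. So there are $\sum_wP_w(0)$ relevant choices for $t$.

A relevant $u_j$ is $\lambda y.t'$ or $\lambda xy.t'$, where $t'$ is a chain. Its leaf is $y$, because $y$ must occur. Thus there are finitely many choices for $u_j$, and they do not depend on $q$. There is at least one, of the form
$$\lambda y.(h\ y),\qquad\lambda xy.(h\ x\ y)\qquad\mbox{or}\qquad\lambda y.(h\ \lambda x.(h'\ x\ y)).$$
Let $c_V$ be the product, over $j$, of the numbers of choices.

It remains to check that all these choices make (\ref{shape}) relevant. The variables $e$ and $g$ occur. A chain for $T'_\tau$ begins with the only transition that leaves $\bar\tau$. A chain for $T_\tau$ ends with the only transition that enters $\bar\tau$ and, if $\tau$ is a decrement, begins with the only transition that leaves $\tau^\circ$. Hence every $h_\sigma$ occurs.
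\end{proof}

\subsection{Cancelling the lost increments}

The summand $v_i\varphi_v$ in (\ref{phi}) accounts for the reuse of a variable. The next proposition removes it.

\begin{prop}\label{sign}
From a terminating system $V$ we can compute formulae $F^+$ and $F^-$, of rank at most $3$, of linear size and with finite counts, such that for some integer $c\ge1$
$$\#(F^+)-\#(F^-)=c\sum_{w\ \mathrm{complete\ run\ of}\ V}\pi(w).$$
\end{prop}
\begin{proof}
We define a system $V^\pm$. Its states are the pairs $(p,\varepsilon)$ and $(\tau,\varepsilon)$, where $p$ is a state of $V$, $\tau$ is an incrementing transition of $V$ and $\varepsilon$ is a sign. The initial state is $(s,+)$. A transition $(p,op,p')$ that is not an increment gives $(p,\varepsilon)\xrightarrow{op}(p',\varepsilon)$. A transition $\tau=(p,\inc_i,p')$ gives
$$(p,\varepsilon)\xrightarrow{\nop}(\tau,\varepsilon),\qquad(\tau,\varepsilon)\xrightarrow{\dec_i}(\tau,-\varepsilon),\qquad(\tau,\varepsilon)\xrightarrow{\inc_i}(p',\varepsilon).$$
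A run cannot stay forever in the states $(\tau,\pm)$. So, by erasing the added transitions, an infinite run of $V^\pm$ would give an infinite run of $V$. Thus $V^\pm$ is terminating. Let $q$ be the final state of $V$ and put $F^\varepsilon=F_{V^\pm,(q,\varepsilon)}$.

A path $w'$ of $V^\pm$ from $(s,+)$ to $(q,\varepsilon)$ is given by a path $w$ of $V$ from $s$ to $q$ together with, for each increment of $w$, the number $j$ of decrements inserted before it. The sign $\varepsilon$ is the product of the $(-1)^j$. Fix $w$ and let $Q_w$ be the sum of the corresponding polynomials $\varepsilon P_{w'}$. Only finitely many of them are non-zero, by lemma \ref{poly} and termination. By linearity, $Q_w$ is computed like $P_w$, except that multiplication by $\xi_i$ is replaced by the operator
$$U_i=\xi_i\sum_{j\ge0}(-D_i)^j.$$
Since $D_i$ lowers the degree, $\sum_j(-D_i)^j$ is the inverse, on polynomials, of $1+D_i$. The latter is the shift of $\xi$ by $e_i$. Hence
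$$U_i\varphi_v(\xi)=\xi_i\,\varphi_v(\xi-e_i)=\varphi_{v+e_i}(\xi).$$
Together with (\ref{phi}), this shows that $Q_w=\pi(w)\varphi_v$ if $w$ is a run from $0$ to $v$, and that $Q_w=0$ if $w$ is not a run from $0$. So $Q_w(0)$ is $\pi(w)$ if $w$ is a complete run and $0$ otherwise. By proposition \ref{code}, $\#(F^+)-\#(F^-)=c_{V^\pm}\sum_wQ_w(0)$.
\end{proof}

\subsection{The lower bounds in theorems \ref{size} and \ref{equal}}\label{concl}

For theorem \ref{size}, let $V$ be $B_n$ followed by $\mathsf{loop}\ \{\dec\ x\}$, and let $q$ be its final state. This system is terminating and has a complete run $w$ with $\pi(w)\ge\Ack(n)!$. By lemma \ref{poly} and proposition \ref{code}, the formula $F_{V,q}$ has size $O(n)$ and rank at most $3$, and $\Ack(n)\le\#(F_{V,q})<\omega$.

For theorem \ref{equal}, let $V_0$ be any counter system, of size $k$, and let $n=\max(1,\theta(k))$. Take the counters of $B_n$ distinct from those of $V_0$. Let $V$ consist of $B_n$, followed by $V_0$ with $\dec\ x$ inserted before each transition, followed by $\mathsf{loop}\ \{\dec\ x\}$. This system is terminating. A complete run of $V$ contains a complete run of $V_0$. Conversely, if $V_0$ has a complete run, it has one of length at most $\Ack(n)$ by theorem \ref{vass}, and then $V$ has a complete run by lemma \ref{weak}.

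Apply proposition \ref{sign} to $V$. We get $\#(F^+)>\#(F^-)$ if $V_0$ has a complete run, and $\#(F^+)=\#(F^-)$ otherwise. The construction is primitive recursive and {\sc Ackermann} is closed under complement. Both hardness claims now follow from theorem \ref{vass}.

\section{Proof of the upper bounds}\label{upper}

In this section $F$ is a formula of size $n$, $S$ is the set of its sub-formulae and $d=|S|\le n$. Vectors are indexed by $S$ and ordered componentwise.

\subsection{Skeletons}

We forget which variable of a given type is used, as in the grammars of \cite{TAH}, and recover relevance by counting, as in the reduction to coverability of \cite{Sch}.

\begin{defn}
\begin{enumerate}
\item A \emph{goal} is a pair $\Gamma\vdash B$ with $\Gamma\subseteq S$ and $B\in S$. There are at most $n2^n$ goals.
\item Let $g$ be the goal $\Gamma\vdash A_1\to\dots\to A_k\to a$, with $a$ an atom, and let $\Gamma'=\Gamma\cup\{A_1,\dots,A_k\}$. Each formula $C=C_1\to\dots\to C_r\to a$ of $\Gamma'$ gives a \emph{rule} with conclusion $g$, head $C$, premises $\Gamma'\vdash C_1,\dots,\Gamma'\vdash C_r$ and vector
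$$\delta=e_C-e_{A_1}-\dots-e_{A_k}.$$
Note that $r\le n$ and that the entries of $\delta$ are between $-n$ and $1$.
\item A \emph{skeleton} of $g$ is a finite derivation tree of $g$ by these rules. Its \emph{value} is the sum of the vectors of its nodes. It is \emph{good} if all its sub-trees, including itself, have value $\ge0$.
\item A \emph{pump} in a skeleton is a pair of sub-trees $\rho',\rho$ with the same goal, such that $\rho'$ is a proper sub-tree of $\rho$ and the value of $\rho'$ is at most that of $\rho$.
\end{enumerate}
\end{defn}

A closed long normal term of type $F$ has a skeleton of $\vdash F$, obtained by keeping only the types of the head variables. The term is determined by the list of its head variables in prefix order. So at most $(nN+1)^N$ terms have a skeleton with at most $N$ nodes. A skeleton of height $h$ (a leaf has height $0$) has at most $(n+1)^h$ nodes.

\begin{lem}\label{good}
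A skeleton of $\vdash F$ comes from a relevant proof iff it is good.
\end{lem}
\begin{proof}
The $A$-entry of the value of a sub-tree is its number of heads $A$ minus its number of abstractions of type $A$. In a relevant term this is non-negative.

Conversely, go through the nodes of a good skeleton, children before parents. To each abstraction of type $A$ at a node, assign a node of its sub-tree that has head $A$ and is not yet assigned. There is one, because the value is non-negative and the nodes of this sub-tree have so far been assigned only to abstractions of this sub-tree. Let each assigned head be the corresponding variable. Let every other head be any variable of its type in scope, which exists because $C\in\Gamma'$.
\end{proof}

\subsection{The upper bounds in theorems \ref{size} and \ref{equal}}

The bound in the next lemma is a form of the known bounds for Dickson's lemma \cite{FFSS}.

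\begin{lem}\label{pump}
If some good skeleton of $\vdash F$ has a pump, then $\#(F)=\omega$. Otherwise every good skeleton of $\vdash F$ has height at most $f_{n+4}(n)$, and so $\#(F)$ is finite.
\end{lem}
\begin{proof}
Given a pump $\rho',\rho$, replace $\rho'$ by a copy of $\rho$. The result is a larger good skeleton that again has a pump. Repeating this and using lemma \ref{good}, we get infinitely many relevant proofs.

Now take a good skeleton of height $h$ without a pump, and a longest branch in it. For $0\le j\le h$, let $g_j$ and $v_j$ be the goal and the value of the sub-tree of height $j$ on this branch. The entries of $v_j$ are at most $(n+1)^j$, and there are no $j<l$ with $g_j=g_l$ and $v_j\le v_l$.

A \emph{slab} of dimension $k$ is a set of pairs $(g,v)$ obtained by fixing $g$ and $d-k$ coordinates of $v\in\N^d$. We build lists $\mathcal L_j$ of slabs that cover the pairs $(g_l,v_l)$ with $l\ge j$. The list $\mathcal L_0$ consists of all the slabs of dimension $d$. To get $\mathcal L_{j+1}$, take a slab of $\mathcal L_j$ that contains $(g_j,v_j)$. Replace it by the slabs obtained by fixing one of its free coordinates $i$ to a value smaller than $v_j(i)$. There are at most $n(n+1)^j$ of these, and they cover the later pairs of the removed slab.

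Let $r_j\in\N^{d+1}$ give the numbers of slabs of dimensions $d,\dots,0$ in $\mathcal L_j$. This sequence is strictly decreasing in the lexicographic order. The entries of $r_j$ are at most $n2^n+(n+1)^j$. Since $f_2(x)=2^{x+1}(x+1)-1$, they are at most $y_j=f_2^{j+1}(n)$.

We claim that, if $u_j>\dots>u_l$ lexicographically in $\N^k$ and the entries of each $u_i$ are at most $y_i$, then $y_{l+1}\le f_{k+2}(y_j)$. For $k=0$ we have $l=j$ and the claim holds. For $k+1$, the sequence splits into at most $y_j+1$ blocks on which the first coordinate is constant. Applying the induction hypothesis to each block gives $y_{l+1}\le f_{k+2}^{y_j+1}(y_j)=f_{k+3}(y_j)$.

Therefore $h\le y_{h+1}\le f_{d+3}(f_2(n))\le f_{n+4}(n)$.
\end{proof}

If $\#(F)$ is finite, it is thus at most $(nN+1)^N$ with $N=(n+1)^{f_{n+4}(n)}$. This is bounded by a fixed number of applications of $f_2$ to $f_{n+4}(n)$, hence by $\Ack(n+c)$ for some constant $c$.

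If $F$ has rank at most $2$, all abstractions are at the root. The other nodes have non-negative vectors, and their goals are $\Gamma\vdash a$ with the same $\Gamma$ and $a$ an atom. An atom repeated on a branch then gives a pump. So, if the count is finite, the height is at most $n$ and we may take $N=(n+1)^n$. This completes the proof of theorem \ref{size}.

To compute $\#(F)$, decide whether it is finite (section \ref{fin}) and, if it is, list the terms of height at most $f_{n+4}(n)$. This takes time at most $\Ack(n+O(1))$, which gives the upper bound in theorem \ref{equal}.

\subsection{Some results on walks}

We adapt the method of Rackoff \cite{Rac}, which was extended to branching systems in \cite{DJLL}. We need bounds that do not depend on the positive entries of the weights, since these may be Ackermannian in our application.

Consider a directed graph with $N$ vertices and possibly infinitely many edges. Each edge has a weight in $\Z^d$ whose entries are at least $-M$, where $M\ge1$. The weight of a walk is the sum of the weights of its edges. As before, a walk is a \emph{run} from $v\in\N^d$ if $v$ plus the weight of any prefix is $\ge0$. A \emph{loop} is a non-empty closed walk of weight $\ge0$. A walk is \emph{pumping} if it has the form $\alpha\beta\gamma$ with $\beta$ a loop.

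\begin{lem}\label{walk}
\begin{enumerate}
\item Let $b\in\{0,\dots,K\}^d$. A run from $(p,v)$ that ends at $q$ with a vector $\ge b$ has a subsequence which is also such a run and has length at most $(2NM(K+1))^{2^{O(d^2)}}$.
\item If there is a loop at $p$, there is one of length at most $(2NM)^{2^{O(d^2)}}$.
\item If there is a pumping run from $(p,v)$ to $q$, there is one of length at most $(2NM)^{2^{O(d^3)}}$.
\end{enumerate}
\end{lem}
\begin{proof}
For a set $I$ of coordinates, an \emph{$I$-run} is defined like a run, but only the coordinates in $I$ must be non-negative. An \emph{$I$-configuration} is a vertex together with the values of these coordinates.

\medskip\noindent 1. We prove the statement for $I$-runs that end with a vector $\ge b$ on $I$, with a bound $a_{|I|}$. We can take $a_0=N$. Let $|I|=k+1$ and $T=K+Ma_k$.

If the coordinates in $I$ stay below $T$, cut out the segments between equal $I$-configurations. This leaves at most $NT^{k+1}$ edges. Otherwise consider the first position at which some coordinate $i\in I$ is at least $T$. Shorten the part before it in the same way, to at most $NT^{k+1}$ edges. Shorten the part after it by the induction hypothesis for $I\setminus\{i\}$. On this second part, coordinate $i$ stays at least $T-Ma_k=K$. So we can take $a_{k+1}=NT^{k+1}+a_k$, and $a_d$ satisfies the stated bound.

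\medskip\noindent 2. Let $J$ be a set of coordinates and $E$ a non-empty set of at most $d+1-|J|$ edges. We show that, if some closed walk at $p$ contains $E$ and has weight $\ge0$ on $J$, then there is such a walk of length at most $\ell_{|J|}$. The statement is the case $|J|=d$. Joining the edges of $E$ by shortest walks gives $\ell_0=(d+2)N$. Let $|J|=k+1$.

Suppose that an edge of the walk has weight at least $M\ell_k$ in some coordinate $i\in J$. Add this edge to $E$, remove $i$ from $J$ and apply the induction hypothesis. The resulting walk has at most $\ell_k$ edges, so its weight is also non-negative in coordinate $i$.

Otherwise all the weights on the walk have absolute value at most $M\ell_k$ on $J$. Mark one occurrence of each visited vertex and of each edge of $E$. Remove simple cycles between consecutive marks for as long as possible. What remains is a closed walk at $p$, of length at most $(N+d+2)N$, that contains $E$ and visits the same vertices. Let $c_0$ be its weight on $J$ and let $c_1,\dots,c_t$ be the distinct weights on $J$ of the removed cycles. Their entries are bounded in absolute value by $a=(N+d+2)NM\ell_k$, so $t\le(2a+1)^d$. The system $c_0+\sum_jx_jc_j\ge0$ has a solution in $\N^t$.

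By \cite{Pap}, if a system of $\mu$ linear equations in $\nu$ unknowns, with integer coefficients and constants bounded by $a$ in absolute value, has a solution in $\N^\nu$, then it has one with entries at most $\nu(\mu a)^{2\mu+1}$. Apply this after adding slack variables. Then insert $x_j$ copies of a cycle of weight $c_j$ into the short walk, which is possible since that walk visits all the vertices of these cycles. We obtain $\ell_{k+1}\le(2dNM\ell_k)^{O(d)}$, and the stated bound follows.

\medskip\noindent 3. We prove the statement for pumping $I$-runs, with a bound $b_{|I|}$. The loop is always required to have weight $\ge0$ in all $d$ coordinates. Let $\alpha\beta\gamma$ be a pumping $I$-run. Then so is $\alpha\beta^j\gamma$ for every $j\ge1$. Put $T=Mb_k$ if $|I|=k+1$, and $T=1$ if $I$ is empty.

Suppose that some coordinate in $I$ reaches $T$ along $\alpha\beta\beta\cdots$. Consider the first position at which this happens, say for coordinate $i$. For large $j$, the part of $\alpha\beta^j\gamma$ after this position is pumping. Replace it by a pumping $(I\setminus\{i\})$-run of length at most $b_k$, which is an $I$-run by the choice of $T$. Shorten the part before this position to at most $NT^{|I|}$ edges, as in item 1.

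Otherwise $\beta$ has weight $0$ on $I$. It is then a loop in the graph whose vertices are the $NT^{|I|}$ $I$-configurations with entries in $\{0,\dots,T-1\}$, and whose edges are induced by the original ones and keep their weights in $\Z^d$. Shorten $\beta$ by item 2 applied to this graph. Shorten $\alpha$ by cutting out repetitions, and $\gamma$ as in item 1 with $K=0$.

This gives $b_0\le(2NM)^{2^{O(d^2)}}$ and $b_{k+1}\le(2NMb_k)^{2^{O(d^2)}}$, and the stated bound follows.
\end{proof}

\subsection{Proof of theorem \ref{easy}, item 1}\label{fin}

Let $\mathcal G$ be the following graph on the goals. An edge from $g'$ to $g$ consists of a rule with conclusion $g$, a chosen premise equal to $g'$, and a good skeleton for each of the other premises. Its weight is the vector of the rule plus the values of these skeletons, so its entries are at least $-n$. A \emph{start} is a pair $(g,\delta)$ given by a rule without premises, with conclusion $g$ and vector $\delta\ge0$.

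A good skeleton of $g$ with a chosen leaf is the same thing as a run in $\mathcal G$ from a start to $g$. By lemma \ref{pump}, $\#(F)=\omega$ iff there is a pumping run from a start to $\vdash F$. By item 3 of lemma \ref{walk}, it is enough to look for one of length at most $L=2^{2^{O(n^3)}}$. Put $K=nL$.

\medskip\noindent\emph{First step.}
We compute the set $Z$ of pairs $(g,w)$ such that $w\in\{0,\dots,K\}^d$ and some good skeleton of $g$ has value $\ge w$. Take such a skeleton with as few nodes as possible. Item 1 of lemma \ref{walk}, applied to each branch, bounds its height by some $h=2^{2^{O(n^3)}}$, since a proper subsequence would give a skeleton with fewer nodes.

Let $Z'$ be the least set of pairs $(g,w)$, with $w\in\{0,\dots,K+nh\}^d$, that has the following property. If a rule with conclusion $g$ and vector $\delta$ has premises $g_1,\dots,g_r$, if all the $(g_j,w_j)$ are in $Z'$ and if $w\le\delta+\sum_jw_j$, then $(g,w)\in Z'$. This set is computed by saturation in doubly exponential time.

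For each $(g,w)\in Z'$, some good skeleton of $g$ has value $\ge w$. Conversely, in a good skeleton of height at most $h$, label each node at depth $j$ by the value of its sub-tree with all entries capped at $K+nj$. The labels satisfy the inequality above: in each coordinate, either no child is capped, or one child contributes $K+n(j+1)$. Hence $Z$ consists of the pairs of $Z'$ with entries at most $K$.

\medskip\noindent\emph{Second step.}
Define a finite graph $\mathcal G'$ like $\mathcal G$, but using pairs $(g_j,w_j)\in Z$ in place of the skeletons of the other premises and their values. Each edge of $\mathcal G'$ has a parallel edge in $\mathcal G$ of greater or equal weight. So a pumping run in $\mathcal G'$ gives one in $\mathcal G$.

Conversely, take a pumping run $\alpha\beta\gamma$ in $\mathcal G$ of length at most $L$, and cap at $K$ the values of the skeletons in its edges. This gives a walk in $\mathcal G'$. In each coordinate, the weight of any segment is either unchanged or at least $K-nL=0$. Applying this to the prefixes and to $\beta$, we see that the walk is still a pumping run.

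The vectors on this run have entries at most $1+L(1+nK)$. So we can work in the graph of the pairs $(g,v)$ that satisfy this bound, which has doubly exponential size. We look for a start, a pair $(g,v)$ reachable from it, and a pair $(g,v')$ with $v'\ge v$ that is reachable from $(g,v)$ in at least one step and from which the goal $\vdash F$ is reachable. This takes doubly exponential time.

\medskip\noindent\emph{Hardness.}
Let $o$ be an atom that does not occur in $F$. The relevant proofs of
$$(F\to o)\to(o\to o)\to o$$
are the terms $\lambda yz.(z\,(z\dots(z\,(y\ t))\dots))$, with at least one $z$, where $t$ is a relevant proof of $F$. There are infinitely many iff $F$ is a theorem of $R_\to$, and deciding this is {\sc 2-ExpTime}-hard \cite{Sch}.

\subsection{Proof of theorem \ref{easy}, item 2}\label{mod}

Call a long normal term \emph{narrow} if, at each node of its skeleton, the corresponding sub-term has fewer than $m$ free variables of each type.

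In a relevant proof that is not narrow, take the first node in prefix order, and then the first type, for which there are $k\ge m$ free variables. Permuting these variables inside the sub-term gives $k!$ distinct relevant proofs. They have the same skeleton, the same numbers of free variables at every node and the same set of free variables at the chosen node. So the proofs that are not narrow fall into classes whose sizes are multiples of $m$, and it is enough to count the narrow ones.

For $B\in S$ and $v\in\{0,\dots,m-1\}^d$, fix a set $Y_v$ with $v(A)$ variables of each type $A$. Let $z_{B,v}$ be the number of narrow, relevant, long normal terms of type $B$ whose set of free variables is exactly $Y_v$. Such a term is $\lambda x_1\dots x_k.(y\ t_1\dots t_r)$, where $y$ and the free variables of the $t_j$ together make up $Y_v\cup\{x_1,\dots,x_k\}$. Summing over the choices of $y$ and of the sets of free variables of the $t_j$ expresses $z_{B,v}$ as a polynomial in these unknowns. For fixed $m$ we get a system of size $2^{O(n^2)}$. Its $j$-th iterate from $0$ counts the terms of height less than $j$, so its least solution gives the $z_{B,v}$.

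Find the unknowns of value $0$ by Boolean iteration, and delete them together with the monomials that contain them. If $z_{F,0}$ is deleted, the answer is $0$. Otherwise keep only $z_{F,0}$ and the unknowns on which it depends, directly or not. A cycle of dependencies among them would give proofs of $F$ of unbounded height. Since $\#(F)$ is finite there is no cycle, and we evaluate the equations modulo $m$ one after the other.

\subsection{Other classes of proofs}\label{other}

\begin{enumerate}
\item The bounds on $\mathrm{Max}(n)$, theorem \ref{equal} and item 1 of theorem \ref{easy} remain true if we count all relevant $\beta$-normal terms, long or not. Passing to the long form preserves relevance and free variables, and a long normal term comes from at most exponentially many normal terms, in its size. So finiteness is unchanged and the Ackermannian bounds carry over.

It remains to check proposition \ref{code}. A normal proof still has the form (\ref{shape}), since only the type of $g$ ends in $O$. Chains are automatically long, since no variable applied to zero or more arguments has a type $X_i\to p$. Only the constant $c_V$ changes.

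\item The formulae of section \ref{concl} for theorem \ref{size} keep a finite count, at least $\Ack(n)$, if we count the normal and fair \emph{classical} proofs of \cite{DZ} in which every variable bound by $\lambda$ or $\mu$ occurs. These formulae do not contain $\bot$, so in such a proof $\mu$-abstractions and $\mu$-variables appear only in sub-terms $\mu\alpha.(\beta\ t)$. By induction from the inside, $t$ has no free $\mu$-variable and hence $\beta=\alpha$. Erasing all the $\mu\alpha.(\alpha\ \cdot)$ gives a relevant normal $\lambda$-term, and fairness allows at most one of them around each of its sub-terms.

\item The lower bounds rely on the occurrence condition for $\lambda$-variables. We make no claim about the cost of the $\lambda\mu$-rule of \cite[section 3.6]{DZ} taken alone.
\end{enumerate}

\section{Examples}

\noindent{\bf Example 1}

The closed long normal terms of type $((A\to A)\to A)\to A$ are
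$$\lambda h.(h\ \lambda x_1.(h\ \lambda x_2.\ \dots(h\ \lambda x_k.x_i)\dots)),\qquad1\le i\le k.$$
There are infinitely many, and only the one with $k=1$ is relevant. Each new hypothesis $A$ is one more variable that has to be used. This is why goals that differ only in the multiplicities of their hypotheses can no longer be merged as they are in \cite{DZ}.

\medskip\noindent{\bf Example 2}

For $k\ge1$ let
$$E_k=(X\to p_0\to p_1)\to\dots\to(X\to p_{k-1}\to p_k)\to((X\to p_k)\to p_k)\to p_0\to p_k.$$
This formula describes $k$ increments followed by a loop of decrements. Every proof uses all the outer hypotheses, so no tests are needed. The path with $j$ decrements has polynomial $D^j\xi^k$, whose value at $0$ is the number of surjections from a set of $k$ elements onto a set of $j$ elements. Thus $\#(E_k)$ is the number of ordered partitions of a set of $k$ elements: $1,3,13,75,\dots$

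For $k=2$, the three proofs are $\lambda h_1h_2he.\,t$, where $t$ is one of
$$\begin{array}{c}
(h\ \lambda x.(h_2\ x\ (h_1\ x\ e))),\\[2pt]
(h\ \lambda x.(h\ \lambda y.(h_2\ x\ (h_1\ y\ e)))),\qquad(h\ \lambda x.(h\ \lambda y.(h_2\ y\ (h_1\ x\ e)))).
\end{array}$$
For $m=2$, the only narrow proof of $E_k$ is the one with a single variable of type $X$. By section \ref{mod}, all the numbers $\#(E_k)$ are odd.

\medskip\noindent{\bf Example 3}

Let $V$ be the system of example 2 with $k=2$. It has one complete run $w$, made of two increments and two decrements, and $\pi(w)=2$. The first of the three terms above is faulty, since it loses an increment.

In $V^\pm$, the paths with a non-zero polynomial insert either no decrement, or one decrement before the second increment. The former have sign $+$ and contribute $\sum_j(D^j\xi^2)(0)=3$. The latter have sign $-$ and, since $\xi\,D\xi=\xi$, contribute $\sum_j(D^j\xi)(0)=1$. The difference is $2=\pi(w)$, in agreement with proposition \ref{sign}.

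\begin{thebibliography}{99}

\bibitem{BD} S. Broda and L. Damas. Counting a type's principal inhabitants. TLCA 1999, LNCS 1581, 69--82.

\bibitem{CO} W. Czerwi\'nski and \L. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021. arXiv:2104.13866.

\bibitem{DZ} R. David and M. Zaionc. Counting proofs in propositional logic. 2009. arXiv:0905.2880.

\bibitem{DJLL} S. Demri, M. Jurdzi\'nski, O. Lachish and R. Lazi\'c. The covering and boundedness problems for branching vector addition systems. \emph{J. Comput. System Sci.} 79 (2013), 23--38.

\bibitem{EMP} J. Esp\'{\i}rito Santo, R. Matthes and L. Pinto. Inhabitation in simply-typed lambda-calculus through a lambda-calculus for proof search. \emph{Math. Structures Comput. Sci.} 29 (2019). arXiv:1604.02086.

\bibitem{FFSS} D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011. arXiv:1007.2989.

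\bibitem{Hin} J. R. Hindley. \emph{Basic Simple Type Theory}. Cambridge University Press, 1997.

\bibitem{Hir} S. Hirokawa. Infiniteness of proof($\alpha$) is polynomial-space complete. \emph{Theoret. Comput. Sci.} 206 (1998), 331--339.

\bibitem{Ler} J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021. arXiv:2104.12695.

\bibitem{LS} J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019. arXiv:1903.08575.

\bibitem{MM} E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. \emph{J. ACM} 28 (1981), 561--576.

\bibitem{Pap} C. H. Papadimitriou. On the complexity of integer programming. \emph{J. ACM} 28 (1981), 765--768.

\bibitem{Rac} C. Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoret. Comput. Sci.} 6 (1978), 223--231.

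\bibitem{Sch} S. Schmitz. Implicational relevance logic is 2-ExpTime-complete. \emph{J. Symbolic Logic} 81 (2016), 641--661. arXiv:1402.0705.

\bibitem{Sch2} S. Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Comput. Theory} 8 (2016). arXiv:1312.5686.

\bibitem{TAH} M. Takahashi, Y. Akama and S. Hirokawa. Normal proofs and their grammar. \emph{Inform. and Comput.} 125 (1996), 144--153.

\bibitem{Urq} A. Urquhart. The complexity of decision procedures in relevance logic II. \emph{J. Symbolic Logic} 64 (1999), 1774--1802.

\end{thebibliography}

\end{document}
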